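# AUXILIARY VERTICES MAKE THE RANK-TWO RELAXATION OF MAX-CUT EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Monteiro and Zhang proved that a cut which is a local minimum of their rank-two relaxation is a maximum cut. The converse fails, and their theorem does not cover local minima that are not cuts. We remove both limitations by enlarging the graph and keeping the form of the relaxation. To any weighted graph on $n$ vertices we attach $12n+9$ auxiliary vertices, using $O(n)$ edges with weights of both signs. Every local minimum of the rank-two relaxation of the enlarged graph is global, and the restrictions of these minima to the original vertices are exactly the maximum cuts. For integer weights, the new edges depend only on $n$ and a bound on the total absolute weight, and are computable in polynomial time.

The construction extends to every rank $p\ge 2$. An unweighted graph also has an unweighted enlargement of polynomial size. The result does not give a fast algorithm for Max-Cut. It shows instead that finding a point near a local minimum of the rank-two relaxation is NP-hard on unweighted graphs. With signed integer weights on $N$ vertices, the same holds for ranks up to $\sqrt{2N}-N^{\varepsilon}$, for any fixed $\varepsilon>0$.

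**Key words.** Max-Cut, binary quadratic programs, rank-two relaxation, Burer–Monteiro factorization, local minima, computational complexity.

**AMS subject classifications.** 90C26, 90C27, 90C60

## 1. Introduction.

The Goemans–Williamson algorithm [12] for Max-Cut assigns a unit vector to each vertex and optimizes these vectors by semidefinite programming (SDP). Burer, Monteiro and Zhang [8] confined the vectors to a circle, obtaining a nonconvex problem with one angle per vertex. Their heuristic rests on a classification of cuts as stationary points [8, Theorem 3.3]: a cut can be a local minimum only if it is a maximum cut.

This theorem has two limitations. A local minimum need not be a cut, in which case the theorem does not apply. Moreover, a maximum cut need not be a local minimum, as the triangle already shows. In fact, a cut can be a local minimum only when the SDP relaxation is exact.

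Later work has mostly compared local minima of the rank-$p$ relaxation with the SDP optimum. Rank-deficient local minima solve the SDP [7, 14]. On $n$ vertices, all local minima do so if $p>n/2$, and for almost all weights if $p(p+1)/2>n$ [6]. Non-global local minima can occur for ranks as large as $n/2$ [21]. Mei, Misiakiewicz, Montanari and Oliveira [19] bounded the gap by a fraction $1/(p-1)$ of the range of the SDP objective, and Wang and Xia [24] lowered this fraction to $1/p$. Other authors change the objective, either to reduce the loss in rounding [23] or to preserve the local minima of the discrete problem [3]. None of these results identifies the local minima with the maximum cuts of an arbitrary graph.

Can such an identification hold for the unmodified rank-two relaxation? We show that it can, once $12n+9$ auxiliary vertices are attached by edges with signed weights. In the enlarged graph every local minimum is global and restricts to a maximum cut of the original graph. Every cut of the original graph extends to a stationary point, which is a local minimum if the cut is maximum and a saddle point otherwise. This statement, Theorem 4.6, holds for arbitrary real weights after scaling, and it implies the theorem of [8]. For rank $p$ it uses $p(p+7)/2+6pn$ auxiliary vertices.

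It follows that approximately locating a local minimum, which is the first step of the heuristic in [8], is NP-hard. The closest results known to us concern other objectives. Murty and Kabadi [20] proved hardness of recognizing a local minimum of a quadratic program. Ahmadi and Zhang [1] proved hardness of finding one over a polytope, and Koh, Mundo, Sakos and Varvitsiotis [16] did so for the objectives of variational quantum algorithms. For the rank-three relaxation of Max-Cut, *global* optimization is known to be hard [15]. Our hardness result needs only a sum of terms $\cos(\theta_i-\theta_j)$ over the edges of a simple graph, and it holds on instances with no non-global local minima. The coexistence of benign landscapes with worst-case hardness is studied in a different setting in [10].

Several ingredients have precedents. Auxiliary spins are a standard means of prescribing the ground states of Ising systems; see, for example, [18]. Penalizing the columns of a factor by squared norms, and descending through an unused column, are ideas from [2, 13]. The transfer of local minima through open maps is treated in [17]. Our rule for breaking ties is similar in spirit to the noninteger parameter in [1].

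Section 2 fixes notation and recalls the theorem of [8]. Section 3 constructs the enlarged graph, and Section 4 determines its local minima. Section 5 treats unweighted graphs and bisection problems. Section 6 derives the consequences for complexity, and Section 7 closes with some open questions.

## 2. Max-Cut and Its Low-Rank Relaxations.

Let $W=[w_{ij}]$ be a real symmetric $n\times n$ matrix with zero diagonal, where $n\ge2$. A *cut* is a vector $x\in\{-1,1\}^n$, and its value is $\frac12\sum_{i<j}w_{ij}(1-x_ix_j)$. The maximum cuts are thus the minimizers of

$$q(x)=\sum_{i<j}w_{ij}x_ix_j .$$

For $p\ge2$, let $\mathbb S$ and $\mathbb B$ be the unit sphere and the closed unit ball of $\mathbb R^p$. The rank-$p$ relaxation is

$$\min_{z\in\mathbb S^n}\ f_W(z)=\sum_{i<j}w_{ij}\langle z_i,z_j\rangle. \tag{2.1}$$

For $p=2$, the substitution $z_i=(\cos\theta_i,\sin\theta_i)$ gives the function studied in [8]. Local minima are not required to be strict. A *saddle point* is a stationary point that is neither a local minimum nor a local maximum.

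A cut $x$ is represented by $z_i=x_ie$ for any $e\in\mathbb S$, and every such point is stationary. Theorem 3.3 of [8] states, for $p=2$, that $x$ is a maximum cut if this point is a local minimum. Replacing $W$ by $-W$ gives the corresponding statement for local maxima.

The hypothesis is restrictive. In angular coordinates, the Hessian at $x$ is the matrix $H(x)$ with off-diagonal entries $w_{ij}x_ix_j$ and zero row sums. In every rank,

$$f_W(z)-q(x)=\frac12\sum_{i,j}H(x)_{ij}\langle x_iz_i,x_jz_j\rangle. \tag{2.2}$$

Hence $x$ is a local minimum of the rank-two relaxation if and only if $H(x)\succeq0$, and then $xx^T$ solves the SDP relaxation. This is the familiar certificate of exactness; see [7, 9].

## 3. The Enlarged Graph.

Fix an integer $L\ge\max\{L_0,n,p\}$, where $L_0$ is a sufficiently large absolute constant. We assume that

$$\sum_{i,j}|w_{ij}|\le L,\quad\text{and any two cut values are equal or differ by at least }1. \tag{3.1}$$

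An integer matrix satisfies the second condition automatically, and any real matrix satisfies it after multiplication by a large positive number. Put

$$\kappa=L^{-5},\qquad M=L^{11},\qquad T=\frac{M-M^{-1}}2,\qquad R=\frac{M+M^{-1}}2,\qquad \nu_k=9n+\frac{k\kappa}{L},$$

so that $R^2=T^2+1$. In Sections 3 and 4, the indices $i,j$ range over $1,\dots,n$, the indices $k,l$ over $1,\dots,p$, and $\sigma$ over $\pm1$.

Besides $z_1,\dots,z_n$, we introduce the following variables:

- unit vectors $r_1,\dots,r_p$, called the *frame*;
- a unit vector $t_{kl}$ for each pair $k<l$;
- vectors $b_k$ and $y_{ik\sigma}$, each of which stands for the mean of three further unit vectors.

The total number of unit vectors is

$$N=\frac{p(p+7)}2+(6p+1)n, \tag{3.2}$$

which is $13n+9$ for $p=2$. With $A_{ik\sigma}=Tr_k+\sigma z_i-b_k$, define

$$\widehat\Phi=\kappa f_W(z)+\sum_k\Big(\nu_k\|b_k\|^2+\sum_{i,\sigma}\|A_{ik\sigma}-Ry_{ik\sigma}\|^2\Big)+M\sum_{k<l}\|3r_k+4r_l-5t_{kl}\|^2. \tag{3.3}$$

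Expanding the squares shows that $\widehat\Phi/\kappa$ equals $f_{\widehat W}$ plus a constant, for a symmetric $N\times N$ matrix $\widehat W$ with zero diagonal. This matrix defines the enlarged graph.

No square in (3.3) contains two of the $z_i$, so $W$ is a principal submatrix of $\widehat W$. Outside this submatrix there are $O(np+p^2)$ nonzero entries, and they depend only on $n$, $p$ and $L$. They are rational, and their magnitudes and common denominator are bounded by a fixed power of $L$.

We first show that the means may be treated as free variables in $\mathbb B$.

**Lemma 3.1.** *The map $(u_1,u_2,u_3)\mapsto(u_1+u_2+u_3)/3$ from $\mathbb S^3$ to $\mathbb B$ is surjective and open.*

*Proof.* Write $w$ for the desired sum. For orthonormal $e,e'$ and $c\in[-1,1]$, the two unit vectors $ce\pm\sqrt{1-c^2}\,e'$ sum to $2ce$. Adding $e$ produces every $w$ with $\|w\|\le3$, which proves surjectivity. If $w$ is near $3e$, this construction gives a triple near $(e,e,e)$, so the map is open at such triples.

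At a triple that is not collinear, the tangent spaces $u_1^\perp,u_2^\perp,u_3^\perp$ span $\mathbb R^p$. The map is a submersion there, and hence open.

Up to order, the remaining triples have the form $(e,e,-e)$. Let $w$ be near $e$, and put $\hat w=w/\|w\|$. If $\|w\|\le1$, take $u_3=-\hat w$ and write $w+\hat w$ as the sum of two unit vectors, as above. If $\|w\|>1$, choose $u_3$ with $\langle u_3,-\hat w\rangle=(3-\|w\|^2)/(2\|w\|)$. Then $\|w-u_3\|=2$, and we take $u_1=u_2=(w-u_3)/2$. In both cases the triple tends to $(e,e,-e)$ as $w\to e$. □

Next we eliminate $y$ and $t$. Write $a_+=\max\{a,0\}$ and $g_{kl}=\langle r_k,r_l\rangle$, and set

$$P_k=\nu_k\|b_k\|^2+\sum_{i,\sigma}\big(\|A_{ik\sigma}\|-R\big)_+^2,\qquad \phi(g)=\big(\sqrt{25+24g}-5\big)^2,$$

$$\Phi(z,r,b)=\kappa f_W(z)+\sum_kP_k+M\sum_{k<l}\phi(g_{kl}). \tag{3.4}$$

The function $\Phi$ is continuously differentiable on $\mathbb S^n\times\mathbb S^p\times\mathbb B^p$.

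**Lemma 3.2.** *At a local minimum of $f_{\widehat W}$, the vectors $y$ and $t$ minimize $\widehat\Phi$ for the given $(z,r,b)$, and $(z,r,b)$ is a local minimum of $\Phi$.*

*Proof.* By Lemma 3.1, we have a local minimum of $\widehat\Phi$ with $b_k$ and $y_{ik\sigma}$ ranging freely over $\mathbb B$. By convexity, $y_{ik\sigma}$ is the projection of $A_{ik\sigma}/R$ onto $\mathbb B$. Since $3r_k+4r_l\ne0$, the only local minimizer in $t_{kl}$ is the normalization of this vector. These minimizers depend continuously on $(z,r,b)$, and substituting them into (3.3) gives (3.4). □

The following picture motivates the construction, although the proofs do not rely on it. Suppose that the frame is orthonormal, and put

$$s_{ik}=\langle z_i,r_k\rangle,\qquad \beta_k=\langle b_k,r_k\rangle .$$

For large $T$, the penalty $P_k$ behaves like $\nu_k\beta_k^2+\sum_i(|s_{ik}|-\beta_k)_+^2$. The minimum of this expression over $\beta_k$ is at least $\frac{\nu_k}{n+\nu_k}\sum_is_{ik}^2$, with equality when $|s_{ik}|$ does not depend on $i$. The penalties therefore favor configurations whose Gram matrix is a convex combination of $p$ cut matrices. Within that set, one can descend from any cut to any better cut. The small differences between the $\nu_k$ break ties between cuts of equal value.

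We call a point of $\mathbb S^N$ a *lift* of the cut $x$ if the frame is orthonormal, $z_i=x_ir_1$ for all $i$, and the remaining vectors minimize $\widehat\Phi$ for these $z$ and $r$. Every cut has a lift.

## 4. Local Minima of the Enlarged Relaxation.

In Lemmas 4.1–4.5, $(z,r,b)$ is a local minimum of $\Phi$, and

$$\rho_k=\max_i|s_{ik}|\le 1 .$$

All constants in $O(\cdot)$ are absolute. In particular, a quantity that is $O(\rho_k)$ vanishes when $\rho_k=0$. We take $L_0$ large enough for the finitely many comparisons made below. Terms written $o(\tau^2)$ refer to $\tau\to0$ with all data fixed.

We will use that $\|A_{ik\sigma}\|=T+O(1)$. Also, $\phi'(0)=0$ and $4\le\phi''\le1440$ on $[-1,1]$, so that

$$|\phi'(g)|\ge4|g|,\qquad g\phi'(g)\ge4g^2,\qquad g^2\phi''(g)\le360\,g\phi'(g). \tag{4.1}$$

The first lemma shows that the frame is almost orthonormal.

**Lemma 4.1.** *The Gram matrix $\Gamma=[g_{kl}]$ satisfies $\|\Gamma-I\|=O(L^{-4})$. Consequently, $\sum_ks_{ik}^2=1+O(L^{-4})$ for every $i$.*

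*Proof.* Fix $k$, and let $S=\sum_{l\ne k}g_{kl}\phi'(g_{kl})$. We claim that $S=O(n/M)$.

Choose a unit vector $e$ orthogonal to the $p-1$ vectors $r_l$ with $l\ne k$. Changing its sign if necessary, write $r_k=\cos\tau_0\,e+\sin\tau_0\,u$, where $u\perp e$ is a unit vector and $0\le\tau_0\le\pi/2$. If $\tau_0=0$, then $S=0$.

Otherwise, move $r_k$ along the circle $\cos\tau\,e+\sin\tau\,u$, and let $\Psi(\tau)=\sum_{l\ne k}\phi(\sin\tau\,\langle u,r_l\rangle)$. By (4.1),

$$\Psi'(\tau_0)=S\cot\tau_0,\qquad \Psi''(\tau_0)=\cot^2\tau_0\sum_{l\ne k}g_{kl}^2\phi''(g_{kl})-S\le(360\cot^2\tau_0-1)S .$$

Apart from $M\Psi$, the only term of $\Phi$ that changes is $P_k$. We have $\|A_{ik\sigma}\|^2=T^2+2T\langle r_k,a\rangle+\|a\|^2$ with $a=\sigma z_i-b_k$ and $\|a\|\le2$. Thus $\|A_{ik\sigma}\|-R$ and its first two derivatives in $\tau$ are $O(1)$. The derivative of $P_k$ is therefore $O(n)$ and has Lipschitz constant $O(n)$.

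Local minimality now gives $M\Psi'(\tau_0)=O(n)$ and $M\Psi''(\tau_0)\ge-O(n)$. The first relation proves the claim if $\cot^2\tau_0\ge1/720$, and the second proves it otherwise.

By (4.1), the Frobenius norm of $\Gamma-I$ is $O(\sqrt{np/M})=O(L^{-4})$. The last assertion follows because $\sum_kr_kr_k^T$ has the same eigenvalues as $\Gamma$. □

The numbers $\rho_k$ may be arbitrarily small and of very different sizes. We therefore need first-order conditions in which the error in coordinate $k$ is proportional to $\rho_k$. Define $\lambda_i$ by $\nabla_{z_i}\Phi=2\lambda_iz_i$, where the gradient is Euclidean.

**Lemma 4.2.** *For all $i$, all $k$ and all $l\ne k$, we have $\lambda_i\ge1/2$ and*

$$\|b_k\|\le\rho_k/3,\qquad \beta_k\ge0,\qquad \rho_k=O(L\beta_k), \tag{4.2}$$

$$g_{kl}=O(L^{-10}\rho_k),\qquad \langle b_l,r_k\rangle=O(\rho_k), \tag{4.3}$$

$$\nu_k\beta_k=\sum_i(|s_{ik}|-\beta_k)_++O(L^{-10}\rho_k), \tag{4.4}$$

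$$\lambda_is_{ik}=\operatorname{sgn}(s_{ik})(|s_{ik}|-\beta_k)_++\frac\kappa2\sum_jw_{ij}s_{jk}+O(L^{-9}\rho_k). \tag{4.5}$$

*Proof.* The function $P_k$ is convex in $b_k$, so $b_k$ minimizes it over $\mathbb B$. With $b_k$ replaced by zero we would have $\|A_{ik\sigma}\|^2=R^2+2T\sigma s_{ik}$, and hence $(\|A_{ik\sigma}\|-R)_+\le(\sigma s_{ik})_+$. Comparing the two values of $P_k$ gives $9n\|b_k\|^2\le\sum_is_{ik}^2$. Thus $\|b_k\|\le\rho_k/3$, so $b_k$ is interior to $\mathbb B$. By Lemma 4.1, we also have

$$\sum_k\beta_k^2\le\frac19+O(L^{-4}). \tag{4.6}$$

Expanding the norm gives

$$\|A_{ik\sigma}\|^2-R^2=2T(\sigma s_{ik}-\beta_k)+\|b_k\|^2-2\sigma\langle z_i,b_k\rangle=2T(\sigma s_{ik}-\beta_k)+O(\rho_k). \tag{4.7}$$

Define $m_{ik\sigma}=T(\|A_{ik\sigma}\|-R)_+/\|A_{ik\sigma}\|\ge0$. Then (4.7) yields

$$m_{ik\sigma}=\frac{T(\|A_{ik\sigma}\|^2-R^2)_+}{\|A_{ik\sigma}\|(\|A_{ik\sigma}\|+R)}=(\sigma s_{ik}-\beta_k)_++O(\rho_k/M). \tag{4.8}$$

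In particular, $m_{ik\sigma}=O(\rho_k)$. The gradient of $(\|A\|-R)_+^2$ at $A_{ik\sigma}$ is $2m_{ik\sigma}A_{ik\sigma}/T$. The stationarity conditions in $b_k$, $r_k$ and $z_i$ are therefore

$$\nu_kb_k=\frac1T\sum_{i,\sigma}m_{ik\sigma}A_{ik\sigma}, \tag{4.9}$$

$$M\sum_{l\ne k}\phi'(g_{kl})r_l+2\sum_{i,\sigma}m_{ik\sigma}(\sigma z_i-b_k)\in\mathbb Rr_k, \tag{4.10}$$

$$\lambda_iz_i=\frac\kappa2\sum_jw_{ij}z_j+\frac1T\sum_{l,\sigma}\sigma m_{il\sigma}A_{il\sigma}. \tag{4.11}$$

The second sum in (4.10) has norm $O(n\rho_k)$. Since $\Gamma\succeq I/2$, each coefficient $M\phi'(g_{kl})$ is $O(n\rho_k)$. With (4.1), this proves the first part of (4.3). Next, take the inner product of $r_k$ with equation (4.9) for the index $l$:

$$\Big(\nu_l+\frac1T\sum_{i,\sigma}m_{il\sigma}\Big)\langle b_l,r_k\rangle=\sum_{i,\sigma}m_{il\sigma}\Big(g_{kl}+\frac{\sigma s_{ik}}T\Big).$$

The right side is $O(n\rho_k)$ and $\nu_l\ge9n$, which proves the second part of (4.3). It follows that

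$$\frac{\langle A_{ik\sigma},r_k\rangle}T=1+O(1/M),\qquad \frac{\langle A_{il\sigma},r_k\rangle}T=O(L^{-10}\rho_k)\quad(l\ne k). \tag{4.12}$$

Taking the inner product of (4.9) with $r_k$ shows that $\beta_k\ge0$. Hence at most one of the two numbers $\pm s_{ik}-\beta_k$ is positive, and the same inner product gives (4.4) by (4.8). Keeping only the largest term in (4.4), we find $(\nu_k+1)\beta_k\ge\rho_k/2$, which completes (4.2). The inner product of (4.11) with $r_k$ gives (4.5), by (4.8) and (4.12).

Finally, the inner product of (4.11) with $z_i$ gives

$$\lambda_i=\sum_k|s_{ik}|(|s_{ik}|-\beta_k)_++O(L^{-4})\ge\sum_ks_{ik}^2-\sum_k|s_{ik}|\beta_k-O(L^{-4}).$$

By Lemma 4.1, (4.6) and the Cauchy–Schwarz inequality, this is at least $2/3-O(L^{-4})\ge1/2$. □

We call the coordinate $k$ *active* if $\rho_k>0$. By (4.2), this is equivalent to $\beta_k>0$. Lemma 4.1 shows that some coordinate is active. A second-order argument now shows that every active coordinate determines a cut.

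**Lemma 4.3.** *If $k$ is active, then $|s_{ik}|>\beta_k$ for every $i$.*

*Proof.* Suppose that $|s_{ik}|\le\beta_k$. Then (4.5) and $\lambda_i\ge1/2$ give $|s_{ik}|=O(L^{-4}\rho_k)=O(L^{-3}\beta_k)$. By (4.7) and (4.2),

$$\|A_{ik\sigma}\|^2-R^2\le-T\beta_k+O(L\beta_k)<0\qquad(\sigma=\pm1).$$

The two terms of $P_k$ that involve $z_i$ therefore vanish in a neighborhood of the present point.

Let $u$ be the normalization of $r_k-s_{ik}z_i$. Then $u\perp z_i$ and $\|u-r_k\|=O(L^{-4})$. By (4.12),

$$\langle A_{il\sigma},u\rangle/\|A_{il\sigma}\|=O(L^{-4})\qquad(l\ne k). \tag{4.13}$$

Move $z_i$ along $\cos\tau\,z_i+\sin\tau\,u$. To estimate the change in $D(A)=(\|A\|-R)_+^2$, combine the inequalities

$$\|A+v\|\le\|A\|+\frac{\langle A,v\rangle}{\|A\|}+\frac{\|v\|^2}{2\|A\|},\qquad (a+\delta)_+^2\le a_+^2+2a_+\delta+\delta^2 .$$

They give

$$D(A+v)\le D(A)+\langle\nabla D(A),v\rangle+\frac{\langle A,v\rangle^2}{\|A\|^2}+\frac{(\|A\|-R)_+}{\|A\|}\|v\|^2+o(\|v\|^2).$$

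Apply this to the $2(p-1)$ terms with $l\ne k$. By (4.13), the two quadratic terms contribute at most $O(L^{-8})\tau^2+o(\tau^2)$ for each of them. Since $f_W$ is affine in $z_i$, the change in $\Phi$ is at most

$$2\lambda_i(\cos\tau-1)+O(L^{-7})\tau^2+o(\tau^2).$$

This is negative for small $\tau\ne0$, which is a contradiction. □

**Lemma 4.4.** *Exactly one coordinate is active. If it is $k$, then the frame is orthonormal, $z_i=x_ir_k$ for some cut $x$, $b_l=0$ for $l\ne k$, and $b_k=\beta_kr_k$, where*

$$n\beta_k=\frac{n^2}{n+\nu_k}+O(L^{-9}). \tag{4.14}$$

*Proof.* For active $k$, put $x_i^k=\operatorname{sgn}(s_{ik})$ and $a_i^k=|s_{ik}|/\beta_k$. By Lemma 4.3 and (4.2), we have $a_i^k>1$ and $a_i^k=O(L)$. Dividing (4.5) by $x_i^k\beta_k$ and (4.4) by $\beta_k$ gives

$$(1-\lambda_i)a_i^k=1-\frac\kappa2\sum_jw_{ij}x_i^kx_j^ka_j^k+O(L^{-8}), \tag{4.15}$$

$$\sum_ia_i^k=n+\nu_k+O(L^{-9}). \tag{4.16}$$

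The right side of (4.15) is $1+O(L^{-3})$. Hence $1-\lambda_i>0$ and

$$(1-\lambda_i)|s_{ik}|=\beta_k\big(1+O(L^{-3})\big).$$

This relation also holds for inactive $k$, where both sides vanish. Squaring, summing over $k$ and using Lemma 4.1, we obtain $1-\lambda_i=\|\beta\|(1+O(L^{-3}))$, where $\beta=(\beta_1,\dots,\beta_p)$. Thus $a_i^k=\|\beta\|^{-1}(1+O(L^{-3}))$ for every $i$ and every active $k$. Comparison with (4.16) gives

$$a_i^k=10+O(L^{-3}). \tag{4.17}$$

Suppose that two distinct coordinates $k$ and $l$ are active. Multiply (4.15) for $k$ by $a_i^l$, multiply (4.15) for $l$ by $a_i^k$, subtract, and sum over $i$. The left sides cancel. By (4.16), (4.17) and (3.1), what remains is

$$\nu_l-\nu_k=100\kappa\big(q(x^k)-q(x^l)\big)+O(L^{-7}).$$

Dividing by $\kappa$, we find

$$\frac{l-k}L=100\big(q(x^k)-q(x^l)\big)+O(L^{-2}).$$

The left side has absolute value between $1/L$ and $1$. By (3.1), the difference $q(x^k)-q(x^l)$ is either zero or at least $2$ in absolute value. Both cases are impossible.

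Only one coordinate $k$ is therefore active. Of any two distinct coordinates, at least one is inactive, so (4.3) shows that the frame is orthonormal. Since $s_{il}=0$ for $l\ne k$, we have $z_i=\pm r_k$. The assertions about $b$ follow from (4.2) and (4.3). Finally, $a_i^k=1/\beta_k$, so (4.16) gives (4.14). □

It remains to use an inactive coordinate to compare $x$ with every other cut.

**Lemma 4.5.** *In Lemma 4.4, $x$ is a maximum cut and $k=1$.*

*Proof.* Take any $l\ne k$ and any cut $x'$. Put $\beta'=n/(n+\nu_l)$. For small $\tau>0$, set

$$z_i(\tau)=\cos\tau\,x_ir_k+\sin\tau\,x_i'r_l,\qquad b_l(\tau)=\beta'\sin\tau\,r_l,$$

and leave the other variables fixed. Then $f_W$ changes by $\sin^2\tau\,(q(x')-q(x))$. The penalties other than $P_k$ and $P_l$ remain zero, because their vectors $A$ keep the norm $\sqrt{T^2+1}=R$. Write

$$c_k=\frac{n\nu_k}{n+\nu_k},\qquad c_l=\frac{n\nu_l}{n+\nu_l}.$$

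For coordinate $k$,

$$\|A_{ik\sigma}\|^2=(T-\beta_k)^2+1+2(T-\beta_k)\sigma x_i\cos\tau .$$

The terms of $P_k$ with $\sigma=-x_i$ vanish. For $\sigma=x_i$, the norm at $\tau=0$ is $T+1-\beta_k>R$. The derivative of the corresponding term with respect to $\cos\tau$ is $2(1-\beta_k)+O(1/M)$ there. By (4.14), $P_k$ changes by

$$-\big(c_k+O(L^{-9})\big)\tau^2+o(\tau^2).$$

For coordinate $l$, the derivative of $\|A_{il\sigma}\|$ at $\tau=0$ is $(T/R)(\sigma x_i'-\beta')$, and the initial norm is $R$. Hence $P_l$, which starts at zero, is at most

$$\big(\nu_l\beta'^2+n(1-\beta')^2\big)\tau^2+o(\tau^2)=c_l\tau^2+o(\tau^2).$$

Now $c_l-c_k=\eta(\nu_l-\nu_k)$, where $\eta=n^2/((n+\nu_k)(n+\nu_l))\in[1/121,1/100]$. Adding the three changes and dividing by $\kappa\tau^2$, we conclude from local minimality that

$$0\le q(x')-q(x)+\eta\,\frac{l-k}L+O(L^{-4}). \tag{4.18}$$

The last two terms sum to less than $1$. By (3.1), $q(x')\ge q(x)$, so $x$ is a maximum cut. If $k>1$, the choice $l=1$ and $x'=x$ violates (4.18). □

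We can now classify all the local minima.

**Theorem 4.6.** *There is an absolute constant $L_0$ with the following property. Let $n,p\ge2$, let $L\ge\max\{L_0,n,p\}$ be an integer, and let $W$ satisfy (3.1). Let $\widehat W$ be the matrix defined by (3.3), whose order $N$ is given by (3.2). Then, for the rank-$p$ relaxation $f_{\widehat W}$:*

*(a) a point is a local minimum if and only if it is a lift of a maximum cut of $W$;*

*(b) every local minimum is a global minimum;*

*(c) every lift of a cut is a stationary point, and it is a saddle point if the cut is not maximum.*

*Proof.* Consider a local minimum. By Lemmas 3.2, 4.4 and 4.5, the frame is orthonormal and $z_i=x_ir_1$ for a maximum cut $x$. The vectors $y$ and $t$ are optimal by Lemma 3.2, and each $b_k$ minimizes $P_k$ by convexity. The point is therefore a lift of $x$.

Write $f_{\widehat W}=f_W+f_{\widehat0}$, where $\widehat0$ is the enlargement of the zero matrix with the same $n$, $p$ and $L$. The function $f_{\widehat0}$ is invariant under a common orthogonal transformation of all the vectors. It is also invariant under replacing one $z_i$ by $-z_i$ and exchanging $y_{ik,1}$ with $y_{ik,-1}$ for all $k$. It thus takes a single value $C$ on all lifts of all cuts, and $f_{\widehat W}=q(x)+C$ on the lifts of $x$.

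A global minimum exists by compactness, and we have shown that it is a lift of a maximum cut. Hence the minimum value is $\min q+C$, and it is attained at every lift of every maximum cut. This proves (a) and (b).

For the zero matrix every cut is maximum, so every lift is a global minimum of $f_{\widehat0}$. Since $f_W$ is stationary at every cut, every lift is stationary for $f_{\widehat W}$. No lift is a local maximum, because moving $t_{12}$ increases the objective. Together with (a), this proves (c). □

Theorem 4.6 contains the theorem of Burer, Monteiro and Zhang. Indeed, scale $W$ to satisfy (3.1), and suppose that a cut $x$ is a local minimum of $f_W$. A lift of $x$ minimizes $f_{\widehat0}$ globally, so it is a local minimum of $f_W+f_{\widehat0}$. By (a), $x$ is a maximum cut. In the enlarged graph the converse also holds, and the assumption that the local minimum restricts to a cut has become a conclusion.

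## 5. Some Extensions.

### 5.1. Unweighted Graphs.

The matrix $\widehat W$ has large entries of both signs. We now show that neither feature is essential. The second step below replaces weights by regular bipartite graphs, a device also used for the SDP relaxation in [5].

**Theorem 5.1.** *Fix $p\ge2$. From a simple unweighted graph $G$, one can construct in polynomial time a simple unweighted graph $G'$ containing $G$ as an induced subgraph, with the following properties. Every local minimum of the rank-$p$ relaxation of $G'$ is global, and the restrictions of these minima to $G$ are exactly the representations of the maximum cuts of $G$.*

*Proof.* Apply Theorem 4.6 to the adjacency matrix with $L=\max\{L_0,n^2,p\}$, and clear denominators. This gives an integer matrix $U$ with polynomially bounded entries whose local minima have the stated properties.

We transform $U$ twice. Each step produces a matrix $U'$ and a continuous embedding $\iota$ of the old configurations into the new ones, such that:

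1. $f_{U'}\circ\iota$ is a positive multiple of $f_U$ plus a constant;
2. every local minimum of $f_{U'}$ lies in the image of $\iota$.

Every local minimum of $f_{U'}$ is then the image of a local minimum of $f_U$. The latter all have the same value, so their images are exactly the global minima of $f_{U'}$.

In each step, $d=\max_a\sum_c|U_{ac}|$ refers to the current matrix. We use the fact that, at a local minimum, the weighted sum of the neighbors of a vector $u$ is a nonpositive multiple of $u$.

*Removing signs.* Give each vertex $a$ a twin $a'$, joined to it with weight $d+1$. If $U_{ac}>0$, give the edges $ac$ and $a'c'$ the weight $U_{ac}$. If $U_{ac}<0$, give the edges $ac'$ and $a'c$ the weight $|U_{ac}|$. The embedding sets $u_{a'}=-u_a$, and property 1 is immediate.

At a local minimum, put $h_a=u_a+u_{a'}$. Adding the conditions at $a$ and $a'$ gives

$$(d+1)h_a+\sum_c|U_{ac}|h_c=-\mu u_a-\mu'u_{a'},\qquad \mu,\mu'\ge0 .$$

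Both $u_a$ and $u_{a'}$ have inner product $\|h_a\|^2/2$ with $h_a$. Taking the inner product with $h_a$ therefore yields $(d+1)\|h_a\|\le d\max_c\|h_c\|$. So every $h_a$ vanishes, which is property 2.

*Removing weights.* Now $U$ is nonnegative. Replace each vertex $a$ by $d$ copies $(a,j)$, where $j\in\mathbb Z/d\mathbb Z$. For $a<c$, join $(a,j)$ to $(c,j+s)$ for $0\le s<U_{ac}$. Each copy of $a$ then has exactly $U_{ac}$ neighbors among the copies of $c$, for every $c\ne a$. Add also $2d+1$ *hubs* for each $a$, adjacent to all copies of $a$ and to nothing else. The embedding places the copies at $u_a$ and the hubs at $-u_a$, and property 1 is again immediate.

At a local minimum, let $S_a=\sum_ju_{a,j}$. If $S_a=0$, a small move of one hub of $a$ preserves the objective value and so gives another local minimum. Stationarity at $(a,0)$ would then force the component of that hub orthogonal to $u_{a,0}$ to be locally constant on $\mathbb S$, which is impossible. Thus $S_a\ne0$, and all hubs of $a$ equal $-S_a/\|S_a\|$.

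It follows that $u_{a,j}$ is the normalization of

$$(2d+1)S_a/\|S_a\|-e_{a,j},$$

where $e_{a,j}$ is the sum of the at most $d$ other neighbors of $(a,j)$. This vector has norm at least $d+1$, and normalization is $1/(d+1)$-Lipschitz on such vectors. Let $\Delta$ be the largest distance between two copies of the same vertex. Then $\|e_{a,j}-e_{a,j'}\|\le d\Delta$, so $\Delta\le d\Delta/(d+1)$. Hence $\Delta=0$, which is property 2.

The final graph is simple and has polynomial size. The copies $(i,0)$ of the original vertices induce $G$. □

### 5.2. Bisection Problems.

Let $n$ be even and let $W$ be an integer matrix. Add $\mu=1+\sum_{i,j}|w_{ij}|$ to every off-diagonal entry. This adds $\frac\mu2\big((\sum_ix_i)^2-n\big)$ to $q(x)$, so the minimizers of the new objective are exactly the maximum bisections of $W$.

Theorem 4.6 then gives a rank-two relaxation on $13n+9$ vertices whose local minima restrict to exactly the maximum bisections. Starting from $-W$ gives the same result for minimum bisections. No constraint on the angles is needed in either case.

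## 6. The Complexity of Finding a Local Minimum.

Say that an algorithm *locates* a local minimum if it returns rational vectors $\tilde v_a$ such that $\|\tilde v_a-v_a\|\le1/3$ for all vertices $a$, for some local minimum $v$.

**Corollary 6.1.** *Unless P = NP, no polynomial-time algorithm solves either of the following problems.*

*(a) For a fixed $p\ge2$, locate a local minimum of the rank-$p$ relaxation of a given simple unweighted graph.*

*(b) Locate a local minimum of the rank-$p(N)$ relaxation of a given graph on $N$ vertices with polynomially bounded integer weights of either sign. Here $p(N)$ is any fixed polynomial-time computable function with $2\le p(N)\le\sqrt{2N}-N^\varepsilon$ for all large $N$, and $\varepsilon>0$ is fixed.*

*Both statements hold even under the promise that all local minima are global.*

*Proof.* Max-Cut is NP-hard on simple unweighted graphs [11]. In our constructions, a local minimum satisfies $\langle v_i,v_1\rangle=x_ix_1$ on the original vertices, where $x$ is a maximum cut. The approximation changes each inner product by at most $2/3+1/9<1$. The signs of $\langle\tilde v_i,\tilde v_1\rangle$ therefore give a maximum cut, and (a) follows from Theorem 5.1.

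For (b), given a graph on $n$ vertices, choose a sufficiently large $N$, polynomial in $n$, with $N^\varepsilon\ge10n$. Put $p=p(N)$. Then

$$N-\frac{p^2}2=\frac{(\sqrt{2N}-p)(\sqrt{2N}+p)}2\ge pN^\varepsilon\ge10np\ge\frac{7p}2+(6p+1)n .$$

By (3.2), the enlarged graph has at most $N$ vertices. Take $L=\max\{L_0,n^2,p\}$, clear denominators, and pad with isolated vertices. Theorem 4.6 completes the proof. □

The range of ranks in (b) approaches a natural boundary. If $N<(p+1)(p+2)/2$, the SDP relaxation has a solution of rank at most $p$ [4, 22]. The minimum value of the rank-$p$ relaxation can then be approximated to any prescribed accuracy in polynomial time. Our construction satisfies $\min f_{\widehat W}-\min f_{\widehat0}=\min q$, so a polynomial-time construction with this property cannot stay below that number of vertices unless P = NP. In this sense the term $p^2/2$ in (3.2) is necessary.

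Our local minima are cuts on the original vertices only, since the frame is not collinear. This is also unavoidable under a standard assumption.

**Proposition 6.2.** *Suppose that every simple graph $G$ can be enlarged in polynomial time to a graph with rational weights, such that every local minimum of the rank-two relaxation restricts to a maximum cut of $G$, and some local minimum is a cut of the whole enlarged graph. Then NP = coNP.*

*Proof.* By (2.2), a cut $\hat x$ of the enlarged graph is a local minimum exactly when $H(\hat x)\succeq0$. This can be checked in polynomial time. Such a cut would therefore certify the maximum cut value of $G$, placing the NP-complete decision version of Max-Cut in coNP. □

## 7. Concluding Remarks.

After the addition of linearly many vertices, the rank-two relaxation has no non-global local minima, and its minima represent exactly the maximum cuts. This concerns true local minima. We make no corresponding claim for points that satisfy only the second-order necessary conditions, and Corollary 6.1 shows that the absence of bad local minima does not by itself make descent efficient.

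The weights in (3.3) were chosen to keep the proof short and are too large for computation. It would be useful to know how far they can be reduced, and whether a version with moderate weights improves the heuristic of [8] in practice. We also leave open whether the unweighted graph in Theorem 5.1 can be taken to have size linear in that of $G$.
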